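# A Stability Dichotomy for Bellman Value Decomposition of Recurrent Tasks in Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value decomposition turns a temporal-logic task into Bellman equations that a learning algorithm can solve. We ask which dynamics allow this to be done exactly on a continuous state space. Consider deterministic systems $x^+=Ax+a$ with continuous predicates and a compact workspace. Fix any task outside the persistence class, such as "visit the target infinitely often." **We prove that its Value is characterized by Bellman equations for all countable compact action sets and all predicates if and only if $A$ is power-bounded.** In that case, one contraction with two discounts is exact in the limit, for every task and every compact action set. For every other matrix, including the double integrator, some action set makes the Value non-Borel. Five actions suffice for $x^+=10x-a$. We then ask for exactness only at almost every state, again with countable compact action sets. If $A$ is hyperbolic, $\omega^2$ Reach-Avoid steps achieve it. For a system of three double integrators and one integrator, no Borel method achieves it for all such action sets.

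## I. Introduction and Related Work

Hamilton–Jacobi Reachability (HJR) supplies contractive Bellman equations for reaching a target and avoiding an obstacle [2, 3]. Sharpless, So, Hirsch, Herbert and Fan [1] combine these equations into graphs of Values for complex temporal logic (TL) tasks. Their theory is set on finite state spaces, while their robots have continuous states and, in several experiments, discrete actions. For recurrence they obtain only an implicit equation, and they caution that it need not be meaningful on other state spaces.

We determine which linear dynamics allow any Bellman equation to close this gap. The answer is Lyapunov stability, that is, power-boundedness: $\sup_t\|A^t\|<\infty$. The unstable cases differ in how badly they fail.

| Matrix | Action sets | At every state | At almost every state |
|---|---|---|---|
| Power-bounded | compact | one contraction is exact in the limit | same |
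| Hyperbolic and unstable | countable, compact | Value can be non-Borel | $\omega^2$ steps are exact |
| Three double integrators and one integrator | countable, compact | Value can be non-Borel | no Borel method works for all action sets |

**Value decomposition.** So et al. [4] construct optimal policies from exact Values when the predicates have finite range. Hirsch et al. [5] extend a decomposition rule to finite-horizon differential games. Neither work asks when a Bellman equation determines a recurrence Value on a continuous state space.

**Discounting for TL.** Separate discounts for accepting and other steps go back to de Alfaro, Henzinger and Majumdar [6] and Bozkurt et al. [7]. Our operator adapts that idea to robustness scores.

**Non-Borel Values.** Blackwell [8] found a non-Borel optimal return with uncountably many actions. Dubins et al. [9] proved universal measurability for limsup payoffs in gambling problems. Recurrence is known to produce complete analytic problems for Turing machines [10] and two-tape automata [11], and non-Borel limit sets occur for nonlinear maps [12]. We follow this tradition in reducing from ill-founded trees. The difficulty here is that the matrix is prescribed and the controller can only add vectors to the state.

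**Linear systems.** Nonconvex input sets can make linear reachability undecidable [13]. Undecidability does not obstruct a Bellman equation, since reachability has one. Baker and Koivusalo [14] study the measure of recurrence sets for overlapping iterated function systems. To our knowledge, neither the spectral dichotomy nor the almost-everywhere results below have appeared before.

## II. Contributions

1. We characterize the matrices for which recurrent tasks have exact Bellman equations for all countable compact action sets (Thm. 1).
2. We give a scalar system with five actions whose simplest recurrence Value has no Bellman characterization (Thm. 2).
3. For countable compact action sets, we recover almost-everywhere exactness for hyperbolic matrices (Thm. 3) and rule it out for a system of integrators (Thm. 4).

## III. Preliminaries

The system is $x_{t+1}=Ax_t+a_t$, with $a_t$ in a nonempty compact set $\mathcal A\subset\mathbb R^n$. Any input matrix is absorbed into $\mathcal A$. The matrix $A$ is *hyperbolic* if it has no eigenvalue of modulus one.

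A *task* $\mathsf p$ is a linear temporal logic formula in negation normal form, with each negated atomic proposition treated as a new proposition. Each proposition has a continuous predicate $r:\mathbb R^n\to[-1,1]$, and $\rho$ is the usual min–max robustness score. A further continuous predicate $w$, equal to $-1$ outside a compact set $K$, describes the workspace. The Value is

$$V^*(x)=\sup_\alpha\rho[\mathsf p\wedge\mathsf G\,\mathsf w](\xi_x^\alpha).$$

A task is a *persistence* task if a deterministic co-Büchi automaton recognizes it [15]. We call all other tasks *recurrent*. Examples are $\mathsf{GF}\,\mathsf r$ and $\mathsf G\bigwedge_i(\mathsf q_i\,\mathsf U\,\mathsf r_i)$.

Fix a nondeterministic Büchi automaton for $\mathsf p$ [16], with initial state $s_0$ and acceptance on edges. Add a rejecting sink so that every state has an outgoing edge. An edge $e=(s,\sigma,s')$ reads a set $\sigma$ of propositions. Put

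$$g_e=\min\{w,\ \min\nolimits_{r\in\sigma}r\}.$$

A *path* from $(x,s)$ is a sequence of actions together with a sequence of consecutive edges. Its *score* is $\inf_t g_{e_t}(x_t)$. An empty supremum is $-1$.

By induction on $\mathsf p$, the word $\sigma_t=\{r:r(x_t)>c\}$ satisfies $\mathsf p$ if $\rho[\mathsf p]>c$, and only if $\rho[\mathsf p]\ge c$, for $c\in[-1,1)$ [17]. Enlarging letters preserves satisfaction. Hence $V^*(x)$ is the supremum of the scores of paths from $(x,s_0)$ with infinitely many accepting edges. Functions of $(x,s)$ are evaluated at $s_0$ when compared with $V^*$.

**Definition 1.** For $W$ with values in $[-1,1]$, the *Reach-Avoid step* $\mathcal TW(x,s)$ is the supremum of
$$\min\{\text{score},\,W(\text{endpoint})\}$$
over finite paths from $(x,s)$ that end with their first accepting edge. Put $V_0=1$ and $V_{\kappa+1}=\mathcal TV_\kappa$, and take infima at limit ordinals.

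The functions $V_\kappa$ decrease in $\kappa$ and dominate $V^*$. For finite $k$, $V_k$ is the best score of a path ending with its $k$-th accepting edge. Thus $V_\omega$ is the limit of finite recurrence considered in [1].

**Definition 2.** For $\beta,\gamma\in(0,1)$, let $D_e(z)=1-\beta+\beta z$ if $e$ is accepting, and $D_e(z)=\gamma-1+\gamma z$ otherwise. Let $V^{\beta,\gamma}$ be the unique $[-1,1]$-valued fixed point of the contraction

$$\mathcal B[V](x,s)=\sup_{e=(s,\sigma,s'),\ a\in\mathcal A}\ \min\{g_e(x),\ D_e(V(Ax+a,s'))\}.$$

## IV. Problem Formulation

An impossibility theorem needs a broad notion of Bellman equation. The following one allows countably many auxiliary Values and requires neither contraction nor monotonicity.

**Definition 3.** Let $\mathcal A$ be countable. A *Bellman characterization* of $W:\mathbb R^n\to\mathbb R$ is a Borel set $E\subset\mathbb R^n\times\mathbb R^{\mathbb N}\times(\mathbb R^{\mathbb N})^{\mathcal A}$ with the following property. For each $x$, the conditions

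$$\big(y,\ U(y),\ (U(Ay+a))_{a\in\mathcal A}\big)\in E\qquad\text{for all } y \text{ reachable from } x$$

have a solution $U$, and every solution satisfies $U_0(x)=W(x)$.

This covers graphs of discounted equations, their iterated limits, and countable iterations of such graphs. One lists all the approximants and limits as coordinates of $U$.

**Lemma 1.** *A function with a Bellman characterization is Borel.*

*Proof.* Index the reachable states by finite action words $h$. Consider the pairs $(x,(u_h)_h)$ that satisfy the conditions and give equal vectors to words reaching equal states. They form a Borel set that projects onto the graph of $W$. A function with analytic graph is Borel [18, Thm. 14.12]. ∎

## V. Finite versus Infinite Recurrence

**Lemma 2.** *For every task and system, $\lim_{\beta\to1}\lim_{\gamma\to1}V^{\beta,\gamma}=V_\omega$.*

*Proof.* The fixed point increases in $\gamma$ and decreases in $\beta$, so both limits exist. Iterating $\mathcal B$ gives

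$$V^{\beta,\gamma}=\sup_{\text{paths}}\ \inf_t\ D_{e_0}\circ\dots\circ D_{e_{t-1}}\big(g_{e_t}(x_t)\big).$$

Take a finite path with $k$ accepting edges and score $c$, and extend it arbitrarily. As $\gamma\to1$, its discounted payoff has lower limit at least $\min\{c,1-2\beta^k\}$. Letting $k\to\infty$ gives $\lim_\gamma V^{\beta,\gamma}\ge V_\omega$.

Conversely, an accepting edge raises its argument by at most $2(1-\beta)$, and other edges do not raise it. A path with fewer than $k$ accepting edges has payoff at most $-1+2k(1-\beta)$. Hence $V^{\beta,\gamma}\le V_k+2k(1-\beta)$ for every $k$. Let $\gamma\to1$, then $\beta\to1$, then $k\to\infty$. ∎

**Remark 1.** The Reach-Avoid-Loop operator of [1] cannot replace Definition 2. With one target and $q\equiv1$, it reduces to $(1-\gamma)r+\gamma\max_aV(Ax+a)$. On an uncontrolled two-cycle with $r=\pm1$, its fixed point tends to $0$, although the recurrence Value is $1$. The limit assertion of [1, Thm. 4] therefore fails as stated. We do not use it.

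## VI. Results

### A. The Stability Dichotomy

**Theorem 1.** *Fix a recurrent task and a real $n\times n$ matrix $A$. The following are equivalent.*

- *(a) $A$ is power-bounded.*
- *(b) For every compact $\mathcal A$ and all continuous predicates, $V^*=\lim_{\beta\to1}\lim_{\gamma\to1}V^{\beta,\gamma}$ at every state.*
- *(c) For every countable compact $\mathcal A$ and all continuous predicates, $V^*$ has a Bellman characterization.*
- *(d) For every countable compact $\mathcal A$ and all Lipschitz predicates, $V^*$ is Borel.*

*The implication (a)⇒(b) holds for every task. If $A$ has spectral radius greater than one, then (d) already fails for a finite action set.*

The negative direction encodes graphs $\Gamma$ on the vertex set $\mathbb N$. Write $\Gamma_{ij}\in\{0,1\}$ for adjacency. The set of graphs with an infinite clique is not Borel. Indeed, joining the comparable nodes of a tree continuously reduces the ill-founded trees to this set, and they form a complete analytic set [18, Thm. 27.1].

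**Definition 4.** An *encoder* for $A$ consists of:

- a finite directed graph, with an initial edge $e_0$ and some *marked* edges;
- a compact *guard* $X_e\subset\mathbb R^n$ for each edge, and a tolerance $\eta>0$;
- for each $\Gamma$, uniformly bounded countable compact sets $B_e^\Gamma$ and a set $Z^\Gamma\subset X_{e_0}$.

A *run* is a walk $e_0e_1\dots$ with states $z_{t+1}=Az_t+b_t$, where $b_t\in B^\Gamma_{e_t}$. It is *tight* if always $z_t\in X_{e_t}$, and *loose* if always $\operatorname{dist}(z_t,X_{e_t})\le\eta$. For every $z_0\in Z^\Gamma$ we require:

- **Completeness.** If $\Gamma$ has an infinite clique, some tight run from $z_0$ has infinitely many marks.
- **Soundness.** If some loose run from $z_0$ has infinitely many marks, then $\Gamma$ has an infinite clique.

The encoder is *static* if the $B_e^\Gamma$ do not depend on $\Gamma$ and $Z^\Gamma=\{z_\Gamma\}$, with $z_\Gamma$ continuous in $\Gamma$.

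**Lemma 3** (Appendix A). *Let $\mathsf p$ be recurrent and let $A\notin\{0,I,-I\}$ have an encoder. There are Lipschitz predicates and a point $c$, independent of $\Gamma$, and action sets $\mathcal A^\Gamma$, each a finite union of fixed translates of the $B_e^\Gamma$, with the following property. On $c+Z^\Gamma$, the Value is $1$ if $\Gamma$ has an infinite clique, and $-1$ otherwise.*

**Lemma 4** (Appendices B and C). *Every matrix that is not power-bounded has a static encoder. If its spectral radius exceeds one, the sets $B_e$ can be finite.*

*Proof of Theorem 1.* (a)⇒(b). Under the same actions, trajectories from $x$ and $y$ stay within $\sup_t\|A^t\|\,|x-y|$ of each other. The $g_e$ are uniformly continuous, so the $V_k$ are equicontinuous. For $k\ge1$ they equal $-1$ outside $K$. Hence $V_k\to V_\omega$ uniformly. Since $\mathcal T$ is nonexpansive, $\mathcal TV_\omega=V_\omega$.

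If $V_\omega(x,s)>c\ge-1$, there is therefore a segment of score above $c$ that ends with an accepting edge, at a point where again $V_\omega>c$. Concatenating such segments gives $V^*\ge c$. So $V_\omega=V^*$, and Lemma 2 applies.

(b)⇒(c). Use as coordinates the $V^{\beta,\gamma}$ along sequences of discounts tending to one, together with their iterated limit.

(c)⇒(d) is Lemma 1.

(d)⇒(a). If $A$ is not power-bounded, Lemmas 3 and 4 give one system in which $V^*(c+z_\Gamma)>0$ exactly when $\Gamma$ has an infinite clique. So $V^*$ is not Borel. ∎

### B. A Scalar Example

The obstruction needs neither a workspace constraint nor a complicated target.

**Theorem 2** (Appendix B). *There is a computable $\theta\in(3.22,3.23)$ with the following property. Consider*

$$x^+=10x-a,\qquad a\in\{0,1,2,3,\theta\}.$$

*Let $r$ be any predicate equal to $1$ for $|x|\le0.005$ and to $-1$ for $|x|\ge0.01$. Then $\sup_\alpha\rho[\mathsf{GF}\,\mathsf r](\xi_x^\alpha)$ is not Borel in $x$. Moreover, every Borel function differs from it by at least $1$ at some state.*

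In the proof, take $\Gamma$ to be a disjoint union of finite cliques of all sizes. From the corresponding state, the target can be visited any finite number of times, but not infinitely often. So the finite-recurrence lemmas in the appendix of [1] for finite or compact action sets fail on infinite state spaces. Their finite-state version is unaffected.

### C. Exactness at Almost Every State

A learning algorithm might reasonably ignore a null set of states. For hyperbolic systems, this removes the obstruction.

**Theorem 3** (Appendix D). *Let $A$ be hyperbolic and let $\mathcal A$ be countable and compact. For every task and all continuous predicates, $V_{\omega^2}=V^*$ Lebesgue-almost everywhere.*

Thus the same matrices that give non-Borel Values admit one explicit method that is exact almost everywhere. Integrators can behave worse.

A *Borel method*, for a fixed matrix, task and predicates, is a Borel function $W(x,(a_j)_{j\in\mathbb N})$ of the state and a list of the actions. Each $V_\kappa$ with countable $\kappa$ is such a method. So is every iterated limit of the $V^{\beta,\gamma}$.

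**Theorem 4** (Appendix E). *Let $J=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $A=J\oplus J\oplus J\oplus(1)$, and fix a recurrent task. There are Lipschitz predicates and an open cube $O\subset\mathbb R^7$ with the following property. For every Borel method $W$, some list enumerating a compact action set gives $|W-V^*|\ge1$ on at least half the volume of $O$.*

## VII. Discussion and Limitations

*1. Choice of actions.* Theorem 1 quantifies over action sets. Our counterexamples are specially constructed and nonconvex. They show that no general guarantee is possible for an unstable matrix, but they do not settle a particular action set such as a box.

*2. Remaining cases.* We do not know whether finitely many actions can give a non-Borel Value when the spectral radius equals one. Theorems 3 and 4 also leave intermediate matrices unclassified for almost-everywhere exactness.

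*3. Rates and noise.* The positive results concern limits and give no convergence rate. All results are for deterministic dynamics.

## VIII. Conclusion

For linear systems, an exact Bellman decomposition of a recurrent task is guaranteed for all countable compact action sets precisely when the matrix is power-bounded. Hyperbolic instability obstructs exactness only on a null set. Systems of integrators can obstruct it on a set of positive volume.

# Appendix

## A. From Encoders to Tasks

*Proof of Lemma 3.*

**Labels.** By Landweber's theorem [19], a deterministic Muller automaton for a non-persistence language has a reachable rejecting loop inside an accepting loop. So there are finite words $u,v_0,v_1$, with $v_0,v_1$ nonempty, such that $uv_{i_1}v_{i_2}\dots$ satisfies $\mathsf p$ exactly when infinitely many $i_j$ equal $1$.

Take the product of the encoder with a finite transducer that emits one letter per step. It first emits $u$, and then blocks $v_0$ or $v_1$. It chooses $v_1$ exactly when a mark has occurred since the previous block began. Each edge $e$ now carries a letter $\sigma_e$. A walk from $e_0$ spells a word satisfying $\mathsf p$ exactly when it has infinitely many marks.

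**Storing the edge in the state.** Let $R$ bound the norms of all points within $\eta$ of a guard and of all elements of the $B_e^\Gamma$. Choose centers $c_e\in\mathbb R^n$ such that the vectors

$$c_e-c_{\tilde e}\qquad\text{and}\qquad c_{e'}-c_{e''}+A(c_{\tilde e}-c_e)\qquad(e\ne\tilde e,\ \ e',e''\text{ arbitrary})$$

all have norm above $(\|A\|+2)R+1$. This is possible because each is a nonzero linear function of the centers: in the second expression, the coefficient of $c_{\tilde e}$ is $A$ or $A\pm I$. So a generic choice, scaled up, works.

The *cell* of $e$ is the closed $\eta$-neighborhood of $c_e+X_e$. The cells are disjoint. Put $c=c_{e_0}$ and

$$\mathcal A^\Gamma=\{c_{e'}-Ac_e+b:\ e'\text{ follows }e,\ b\in B_e^\Gamma\},$$

$$w(x)=\max\Big\{-1,\ 1-\tfrac2\eta\operatorname{dist}\Big(x,\bigcup\nolimits_e(c_e+X_e)\Big)\Big\}.$$

Let each predicate $r$ be Lipschitz, equal to $1$ on the cell of $e$ if $r\in\sigma_e$, and equal to $-1$ on that cell otherwise.

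Suppose an action built from $(e,e',b)$ is applied in the cell of $\tilde e$. If $\tilde e\ne e$, the next state lies in no cell. If $\tilde e=e$, it can lie only in the cell of $e'$. Thus a trajectory from $c+Z^\Gamma$ with robustness above $-1$ is a loose run whose word satisfies $\mathsf p$. Conversely, a tight run with infinitely many marks gives robustness $1$. Soundness and completeness finish the proof. ∎

**Two reductions for Lemma 4.** First, an encoder for $A^L$ gives one for $A$. Subdivide each edge $e$ into $L$ edges with guards $X_e,AX_e,\dots,A^{L-1}X_e$. Allow only the action $0$ on the first $L-1$ of them, and $B_e$ on the last.

Second, an encoder on an invariant subspace is one on $\mathbb R^n$. Runs remain in that subspace, and a change of norm only changes $\eta$.

A matrix that is not power-bounded has an eigenvalue with $|\lambda|>1$, or a nontrivial Jordan block with $|\lambda|=1$. Appendices B and C treat these cases.

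## B. Exponential Instability

Choose $L$ so that $\mu=\lambda^L$ has $|\mu|\ge10$. On an invariant line or plane, identified with $\mathbb R$ or $\mathbb C$, the matrix $A^L$ acts as multiplication by $\mu$. We study $z^+=\mu z-a$. A trajectory is bounded exactly when

$$z_0=\sum_{t\ge0}\mu^{-t-1}a_t.$$

The digits of $z_0$ will store the graph. One action selects a vertex and sends a signal to each later digit where that vertex must be checked.

**Times.** Computably assign distinct powers $10,10^2,\dots$ as times $t_i$ for vertices and $t_{ij}$ for unordered pairs, with $t_{ij}>t_i,t_j$. Put $\theta=\sum_{s\ge0}\theta_s\mu^{-s}$, where

$$\theta_0=3,\qquad\theta_1=\theta_2=2,\qquad\theta_{t_{ij}-t_i}=1\ \ (i\ne j),$$

and all other digits are zero. The actions are $0,1,2,3,\theta$.

For a set $C$ of vertices, define the *load* $\ell_t=\sum_{k\in C,\ t_k<t}\theta_{t-t_k}$. We claim that

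- $\ell_t=0$ at vertex times;
- $\ell_{t_{ij}}=|C\cap\{i,j\}|$;
- $\ell_t=2$ at $t_k+1$ and $t_k+2$ for $k\in C$;
- $\ell_t\le1$ at other multiples of ten, and $\ell_t=0$ elsewhere.

The digits equal to $1$ land at the times $t_k+t_{ij}-t_i$, which are multiples of ten. A sum of at most three powers of ten determines its summands. So such a time is never a vertex time, and it is a pair time only when $k=i$. If two landing times coincide, then

$$t_k+t_{ij}+t_{i'}=t_{k'}+t_{i'j'}+t_i.$$

This forces $\{i,j\}=\{i',j'\}$, and either $(k,i)=(k',i')$ or both $k=i$ and $k'=i'$. The claim follows.

Let $x_t=3$ at vertex times, $x_{t_{ij}}=1+\Gamma_{ij}$, and $x_t=2$ otherwise. Put $z_\Gamma=\sum_t\mu^{-t-1}x_t$. Then $\ell_t\le x_t$ for all $t$ exactly when $C$ is a clique.

**Every clique gives a bounded trajectory.** Play $\theta$ at $t_k$ for $k\in C$, and play $x_t-\ell_t$ at other times. Then

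$$z_t=\sum_{j\ge0}\mu^{-j-1}\big(x_{t+j}-\text{load at }t+j\text{ from selections before }t\big).\tag{1}$$

The digits in (1) lie in $\{0,1,2,3\}$, so $|z_t|\le1/3$.

**Every bounded trajectory from $z_\Gamma$ has this form.** Let $(y_t,d_t)=(1,0)$ if $a_t=\theta$, and $(y_t,d_t)=(0,a_t)$ otherwise. The integers

$$\epsilon_t=x_t-d_t-\sum_{\tau\le t}\theta_{t-\tau}y_\tau$$

satisfy $\sum_t\mu^{-t}\epsilon_t=0$. Suppose $t$ is the first index with $\epsilon_t\ne0$. For $\tau<t$, the equation $y_\tau=1$ forces $x_\tau\ge3$, so $\tau$ is a vertex time. These earlier selections contribute at most $2$ to each later digit. The actions at times $t,\dots,t+j$ contribute at most $3+2j$ to digit $t+j$. Therefore

$$1\le|\epsilon_t|\le\sum_{j\ge1}(5+2j)10^{-j}=\tfrac{65}{81},$$

a contradiction. So all $\epsilon_t$ vanish. Hence $\theta$ is played only at vertex times, and the selected vertices form a clique.

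This gives a static encoder with one node and two loops, both with guard $|z|\le1$. The unmarked initial loop subtracts $0,1,2$ or $3$. The marked loop subtracts $\theta$. This proves Lemma 4 when the spectral radius exceeds one.

*Proof of Theorem 2.* Take $\mu=10$. An unbounded trajectory tends to infinity and has robustness $-1$. On a bounded trajectory from $z_\Gamma$, selecting vertex $k$ makes the first two digits in (1) vanish at time $t_k+1$. Thus $0\le z_{t_k+1}\le1/300$.

Conversely, $z_t<0.01$ requires the digits at both $t$ and $t+1$ to vanish. One of these times is not a multiple of ten, so it equals $t_k+1$ or $t_k+2$ for a selected $k$. Hence the Value at $z_\Gamma$ is $1$ if $\Gamma$ has an infinite clique, and $-1$ otherwise. A Borel function with error below $1$ everywhere would decide this by its sign. ∎

## C. Jordan Blocks on the Unit Circle

Here velocity acts as a finite budget, which must be spent exactly. Spending part of it on a vertex lets the position oscillate once.

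### C.1 Normal form

We first choose $L$ so that $\mu=\lambda^L$ has the following property.

**(H)** *A Laurent polynomial with integer coefficients in $[-5,5]$ that vanishes at $\mu$ also vanishes at $1$.*

If $\lambda$ is a root of unity, arrange $\mu=1$. If it is transcendental, take $L=1$. Otherwise, Kronecker's theorem [20, Thm. 1.5.9] gives an absolute value on $\mathbb Q(\lambda)$ with $|\lambda|_*>1$. The roots of nonzero polynomials with the stated coefficients are uniformly bounded in that absolute value. So any large $L$ works.

Let $\mathbb K=\mathbb R$ if $\mu=1$. Otherwise $\mu$ is not real, and we let $\mathbb K=\mathbb C$. On an invariant subspace identified with $\mathbb K^2$, the matrix $A^L$ acts as $M(p,v)=\mu(p+v,v)$.

A *kick* $(h,\delta,\zeta)$, with $h\in\mathbb R$, $\delta\ge0$ and $\zeta\in\mathbb K$ of modulus one, is the action $M(h\zeta,\delta\zeta)$. It sends $(p,v)$ to $M(p+h\zeta,v+\delta\zeta)$. Call an infinite trajectory with kicks *admissible* if always

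$$|p_t|\le12,\qquad|v_t|\le2,\qquad h_t^2\le25\delta_t,\qquad\operatorname{Re}(\bar p_t\zeta_t)\ge8.$$

### C.2 Rigidity

**Lemma 5.** *On an admissible trajectory, $\sum_{\tau\ge t}\delta_\tau\le12|v_t|$ for every $t$. Moreover, $|p_{t+1}|\le|p_t|$ whenever $h_t=0$.*

*Proof.* Put $Q_t=\operatorname{Re}(\bar p_tv_t)$ and $v'=v_t+\delta_t\zeta_t$. Then

$$Q_{t+1}=Q_t+\delta_t\operatorname{Re}(\bar p_t\zeta_t)+h_t\operatorname{Re}(\bar\zeta_tv')+|v'|^2\ \ge\ Q_t+8\delta_t-\tfrac14h_t^2\ \ge\ Q_t+\delta_t.$$

Since $Q_t$ is bounded, $\sum\delta_t<\infty$ and $h_t\to0$. Also,

$$|p_{t+1}|^2\ge|p_t|^2+2Q_t-24|h_t|.$$

A positive $Q_t$ would therefore make $p$ unbounded. So $Q_t\le0$ always, and $\sum_{\tau\ge t}\delta_\tau\le-Q_t\le12|v_t|$. If $h_t=0$, then $|p_{t+1}|^2=|p_t|^2+2Q_{t+1}-|v'|^2\le|p_t|^2$. ∎

**Lemma 6.** *For finite sets $F,U\subset\mathbb K$ there is $\varepsilon>0$ with the following property. Suppose an admissible trajectory, a point $u\in U$ and a sequence $f_t\in F$ satisfy $|v_0-u|\le\varepsilon$ and $|\delta_t\zeta_t-f_t|\le\varepsilon$ for all $t$. Then $f_t=0$ eventually, and*
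$$u+\sum_t\mu^{-t}f_t=0.$$

*Proof.* Put $u_t=u+\sum_{\tau<t}\mu^{-\tau}f_\tau$, so that $|v_t|\le|u_t|+(t+1)\varepsilon$. We claim there is $T$ such that, for all sufficiently small $\varepsilon$, some $u_t$ with $t\le T$ vanishes.

Otherwise, choose counterexamples with $T\to\infty$ and $\varepsilon\to0$, and pass to a coordinatewise convergent subsequence. Since $F$ and $U$ are finite, the limit is an admissible trajectory with $v_0=u$, $\delta_t\zeta_t=f_t$, and $u_t\ne0$ for all $t$. By Lemma 5, its kicks eventually vanish. Then $\mu^{-t}p_t$ moves with constant nonzero velocity, a contradiction.

At a time $t\le T$ with $u_t=0$, Lemma 5 gives $\delta_\tau\le12(T+1)\varepsilon$ for all $\tau\ge t$. Take $\varepsilon$ so small that $(12T+13)\varepsilon$ is below every nonzero modulus in $F$. Then $f_\tau=0$ for all $\tau\ge t$. ∎

### C.3 Construction

List all vertices and unordered pairs as *items* $1,2,\dots$, with each pair after its two vertices. Give the items consecutive blocks of time, starting at zero.

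A vertex $i$ gets an integer $N_i$, a block of length $2N_i$, and *weights*
$$\theta_{i,1},\dots,\theta_{i,2N_i}\in[N_i^{-2},\,2N_i^{-2}].$$
A pair gets a block of length one and one positive weight $\theta_{ij}$.

Each kick below has a scheduled time $\tau$ and direction $\zeta=\mu^\tau$.

- **Push $(i,m)$** is scheduled at step $m$ of the block of $i$. It has $\delta=\theta_{i,m}$, with $\sum_{j\ne i}\theta_{ij}$ added when $m=1$. It has $h=\pm1/N_i+\sum_{l>m}\theta_{i,l}$, with the plus sign exactly when $m\le N_i$.
- **Skip $i$** is scheduled at the first step of that block. It has $h=0$ and $\delta=\sum_m\theta_{i,m}$.
- **Slack $(ij,b)$**, for $b\in\{1,2\}$, is scheduled in the block of $\{i,j\}$. It has $h=0$ and $\delta=b\,\theta_{ij}$.

A push has $|h|\le5/N_i$, so every kick satisfies $h^2\le25\delta$. The initial state is

$$p_0=10,\qquad v_0=-\sum_{i,m}\theta_{i,m}-\sum_{i<j}(1+\Gamma_{ij})\theta_{ij}.$$

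We choose the weights item by item, keeping them linearly independent over the countable field $\mathbb Q(\mu)$. After item $k$, truncate each $\delta\zeta$ and each possible $v_0$ by deleting the weights of later items. This gives finite sets $F_k\ni0$ and $U_k$. Let $\varepsilon_k$ be supplied by Lemma 6.

Let $L_k$ be the length of block $k$, and let $\Theta_k$ be twice the total weight of all later items. Each new item's total weight can be arbitrarily small. We can therefore ensure

$$\Theta_0\le1,\qquad\Theta_k\le\varepsilon_k,\qquad L_k\Theta_k\le2^{-k}/10\qquad(k\ge1).$$

The kicks then tend to zero, so together with $0$ they form a countable compact set.

The encoder has two nodes, *up* and *down*. Each has a loop with radial range $[9.9,11]$. The edge from up to down is marked and has range $[10.9,11]$. The reverse edge has range $[9.9,10]$.

If $\mathbb K=\mathbb C$, cover the unit circle by closed arcs $I$ of length $\pi/6$. If $\mathbb K=\mathbb R$, use only $I=\{1\}$. Make one copy of each edge for each $I$. Its guard requires $|v|\le1$, $p/|p|\in I$, and $|p|$ in the radial range. Its actions are $0$ and the kicks with direction in $I$. The initial edge is a loop at up with $1\in I$, and $\eta=0.1$.

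Every loose run is admissible, because $9.9\cos(\pi/6)-0.1>8$. For the zero action we use any direction in $I$.

### C.4 Completeness

Let $C$ be an infinite clique. At the scheduled times, use all pushes for vertices in $C$ and the skip for every other vertex. For a pair, use the slack with $b=1+\Gamma_{ij}-|C\cap\{i,j\}|$, or the zero action if $b=0$. Use zero at all remaining times.

Both $P_t=\mu^{-t}p_t$ and $\mu^{-t}v_t$ are then real. The latter is minus a combination of weights with coefficients in $[0,2]$, so $|v_t|\le1$.

The term $\sum_{l>m}\theta_{i,l}$ in a push cancels the drift caused by the remaining weights of its block. So during block $k$, the number $P_t$ changes by $\pm1/N_i$ at a push and by zero otherwise, minus an error in $[0,\Theta_k]$. These errors total at most $0.1$.

Thus $P_t$ stays in $[9.9,11]$. It lies in $[10.9,11]$ in the middle of each selected block and in $[9.9,10]$ at its end. This gives a tight run with infinitely many marks.

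### C.5 Soundness

Consider a loose run with infinitely many marks. Then $|p_t|$ increases infinitely often, so Lemma 5 shows that pushes are used infinitely often.

Apply Lemma 6 to each truncation. Every kick is used only finitely often. By linear independence, each weight $\theta$ separately satisfies

$$-d_\theta+\sum_tc_\theta(t)\,\mu^{\tau_t-t}=0.$$

Here $d_\theta$ is the coefficient of $\theta$ in $-v_0$. The kick used at time $t$ has scheduled time $\tau_t$ and contains $\theta$ with coefficient $c_\theta(t)$.

A given kick contributes at most once to each power of $\mu$. The coefficients of $\theta$ over all kicks sum to at most five. Property (H) therefore lets us replace $\mu$ by $1$. Writing $\#$ for the number of uses, we obtain

$$\#\mathrm{push}(i,m)+\#\mathrm{skip}(i)=1,\qquad\#\mathrm{push}(i,1)+\#\mathrm{push}(j,1)\le1+\Gamma_{ij}.$$

By the first relation, a vertex uses either all of its pushes once or none of them. Hence infinitely many vertices are pushed. By the second, they form a clique. This completes Lemma 4. ∎

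## D. Hyperbolic Systems

*Proof of Theorem 3.* Split $\mathbb R^n=E^s\oplus E^u$ into stable and unstable subspaces. If $E^u=0$, Theorem 1 applies. Otherwise, choose norms in which $A|_{E^s}$ and $(A|_{E^u})^{-1}$ have norm at most some $\lambda<1$, and use their maximum. Below, inverse powers of $A$ act on $E^u$.

Fix $c\in(-1,1)$ and $\delta>0$. Cover $K$ by finitely many compact cells of diameter at most $\delta$. Form a graph whose nodes are pairs $(Q,s)$ of a cell and an automaton state. For $e=(s,\sigma,s')$, draw an arrow $(e,a)$ from $(Q,s)$ to $(Q',s')$ if some *witness* $z\in Q$ has $g_e(z)\ge c$ and $Az+a\in Q'$.

An infinite path of score at least $c$ has a *trace* in this graph, obtained by choosing cells containing its states. Call a strongly connected component *good* if it has an internal arrow whose edge is accepting.

**Step 1: reaching a good component.** Let $h$ be the number of components reachable from $\nu=(Q,s)$, including its own. Suppose $x\in Q$ and $V_{\omega h}(x,s)>c$. We show that some infinite path from $(x,s)$ has score at least $c$ and a trace from $\nu$ that eventually stays in one good component.

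Use induction on $h$. For each $k\ge1$, there is a path of score above $c$, with $k$ accepting edges, ending where $V_{\omega(h-1)+1}>c$. That endpoint lies in $K$, so the path has a trace from $\nu$.

If one of these traces leaves the component of $\nu$, apply the induction hypothesis at its endpoint. Otherwise that component is good. By compactness of $\mathcal A$ and the cells, a subsequence of the paths and traces converges to an infinite path traced within it.

**Step 2: almost every point has an accepting walk.** For an infinite walk inside a good component, with actions $a_t$, put

$$\pi=-\sum_{t\ge0}A^{-t-1}a_t^u.$$

This is the unique point of $E^u$ whose orbit under those actions is bounded. Let $Y_\nu$ be the compact set of these points over walks from $\nu$. Let $Y_\nu'$ be the subset obtained from walks with at least one accepting arrow. It is a countable union of compact sets.

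We claim that $Y_\nu\setminus Y_\nu'$ is null in $E^u$. Within a component, each $Y_\nu$ contains an invertible affine image of every other. So we may assume that they all have positive measure.

Let $B\subset E^u$ be a ball about zero containing all differences of points of these sets. Fix $y\in Y_\nu$ and $t$. Follow a walk for $y$ for $t$ steps. Then take a detour of uniformly bounded length $\ell$ through an accepting arrow, and continue arbitrarily within the component. The resulting points form a translate of some $A^{-t-\ell}Y_{\nu'}$, contained in

$$Y_\nu'\cap(y+A^{-t}B).$$

They occupy a fraction of $y+A^{-t}B$ bounded below independently of $t$.

The sets $A^{-t}B$ are nested symmetric convex bodies shrinking to zero. If two translates meet, the smaller lies in the threefold dilation of the larger. So Vitali's argument gives the Lebesgue density theorem for this family [21, Ch. I]. No point of $Y_\nu\setminus Y'_\nu$ is a density point of that set, which proves the claim.

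Let $\mathcal N$ consist of all points that some finite, possibly empty, sequence of maps $y\mapsto Ay+a^u$ sends into some $Y_\nu\setminus Y'_\nu$. This set is null because $\mathcal A$ is countable.

From $y\in Y_\nu\setminus\mathcal N$, we can follow a walk through an accepting arrow and arrive in some $Y_{\nu'}\setminus\mathcal N$. Repeating this keeps the orbit bounded. Hence $y=\pi$ for a walk from $\nu$ with infinitely many accepting arrows.

**Step 3: shadowing.** Suppose $V_{\omega^2}(x,s_0)>c$ and $x^u\notin\mathcal N$. Follow the path from Step 1 until its trace enters its final component, at a node $\nu$. The current unstable coordinate lies in $Y_\nu\setminus\mathcal N$. Continue with the actions and edges of the walk from Step 2.

Let $\tilde x_t$ be the resulting trajectory from that time on, and let $z_t$ be witnesses for the walk's arrows. Both sequences are bounded, and

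$$|\tilde x_0-z_0|\le\delta,\qquad|z_{t+1}-Az_t-a_t|\le\delta.$$

Summing errors forward on $E^s$ and backward on $E^u$ gives $|\tilde x_t-z_t|\le\delta/(1-\lambda)$. If $m$ is a common modulus of continuity of the $g_e$, then

$$V^*(x)\ge c-m\big(\delta/(1-\lambda)\big).$$

Take the union of the exceptional null sets over rational $c$ and $\delta$. Outside it, $V^*\ge V_{\omega^2}$. The reverse inequality always holds. ∎

## E. Failure on an Open Set

*Proof of Theorem 4.* Write the state as $(p^1,v^1,p^2,v^2,p^3,v^3,y)$. The first two velocities will store consecutive nodes of a tree. The third axis acts as a timer, and $y$ measures progress.

Let $T_\Gamma$ contain the integers $m\ge1$ whose binary digits after the leading one form the indicator of a clique among the first vertices. The parent of $m$ is $\lfloor m/2\rfloor$. An infinite clique exists exactly when $T_\Gamma$ has an infinite branch with infinitely many odd nodes.

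Put $\sigma_m=2^{-10m^2}$, and choose increasing integers $N_m$ with

$$2^{-m-3}N_m\sigma_m\ge8+11\sum_{l<m}N_l.\tag{2}$$

For $m\ge2$ and $i\in\{1,2\}$, the action $a_{m,i}$:

- subtracts $\sigma_m$ from $p^i$ and $\sigma_{\lfloor m/2\rfloor}$ from $p^{3-i}$;
- adds $N_m^{-2}$ to $v^3$ and $1/N_m$ to $y$.

These actions tend to zero. Let $\Delta=\{0\}\cup\{\pm2^{-j}:j\ge-1\}$.

**The encoder.** There are *setup* nodes $S_0,S_1,S_2$ and *check* nodes $C_{i,b}$, for $i\in\{1,2\}$ and $b\in\{0,1\}$. Each has a loop.

- The loop at $S_0$ is initial and allows all actions in $\Delta^7$.
- The loop at $S_i$ allows those actions in $\Delta^7$ that leave $v^{3-i}$ unchanged.
- The loop at $C_{i,b}$ allows $0$ and the $a_{m,i}$ with $m\in T_\Gamma$ and $m\equiv b\pmod 2$.

The other edges are $S_0\to S_1$, $S_i\to C_{i,b}$ and $C_{i,b}\to S_{3-i}$. They allow only the zero action. The edges leaving $C_{i,1}$ are marked.

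All guards lie in $[-1.9,1.9]^7$. Entering a check also requires $|y|\le0.1$, and leaving it requires $y\ge0.9$. There are no other restrictions. Take $\eta=0.1$ and $Z^\Gamma=(-1,1)^7$.

**Completeness.** Any error of size at most $4$ can be at least halved, without overshoot, by an element of $\Delta$. So during setup we can bring $y$ and each adjustable velocity arbitrarily close to a small target. Halving each $p+v$ simultaneously brings the positions within $0.1$ of zero. All states stay in the guard.

Follow a branch with infinitely many odd nodes. At $S_0$, steer $v^2$ to $\sigma_1$ and the other coordinates toward zero. For each later node $m$, use $S_i$ to steer $v^i$ to $\sigma_m$ and $v^3,y$ to zero. For every node $m$, including the root, use precision $1/(100N_{2m+1})$.

Then apply $a_{m,i}$ exactly $N_m$ times. The positions $p^1,p^2$ move by at most $0.01$, the position $p^3$ moves by at most $0.51$, and $y$ increases by one. The run is tight and has infinitely many marks.

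**Soundness.** Consider a completed check on axis $i$ in a loose run. Positions lie in $[-2,2]$, the velocities $v^1,v^2$ are constant, and $v^3$ is nondecreasing. Let $n_m$ count the uses of $a_{m,i}$.

Suppose $k=\lfloor n_m/4\rfloor\ge1$, and look at the sign of $v^3$ at use number $2k+1$. If it is nonnegative, then $v^3\ge kN_m^{-2}$ from use $3k+1$ through use $4k$. If it is negative, then $v^3\le-kN_m^{-2}$ from the first use through the $k$-th. Since $p^3$ changes by at most $4$, some window containing $k$ uses has length $\ell$ with

$$k\le\ell\le4N_m^2/k.\tag{3}$$

In particular, $n_m\le11N_m$ for every $m$.

The coordinate $y$ increases by more than $1/2$ during the check. So some $m\ge2$ has $n_m\ge2^{-m}N_m$, and hence $k\ge2^{-m-3}N_m$. Use its window from (3).

On axis $i$, put $\tau_l=\sigma_l$. On axis $3-i$, put $\tau_l=\sigma_{\lfloor l/2\rfloor}$. In both cases $\tau_l$ is nonincreasing in $l$. The position on that axis changes by at most $4$, so its velocity $v$ satisfies

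$$k\tau_m-4\ \le\ \ell v\ \le\ 4+11\sum_{l<m}N_l+\ell\tau_m.$$

By (2) and (3), this gives $2^{-2m-9}\tau_m\le v\le2\tau_m$. Thus

$$v^i\in I_m,\qquad v^{3-i}\in I_{\lfloor m/2\rfloor},\qquad\text{where }I_j=[2^{-4j-11}\sigma_j,\ 2\sigma_j].$$

The intervals $I_j$ are disjoint, and $v^i$ is unchanged through the next setup and check. Hence the node obtained from the next check is a child of $m$. Infinitely many marks give a branch of $T_\Gamma$ with infinitely many odd nodes, and so an infinite clique.

**Conclusion.** Apply Lemma 3 and put $O=c+(-1,1)^7$. The action set $\mathcal A^\Gamma$ has an enumeration $\mathbf a^\Gamma$ that is Borel in $\Gamma$: replace $a_{m,i}$ by $0$ whenever $m\notin T_\Gamma$.

Suppose a Borel method had error below $1$ on more than half of $O$ for every $\Gamma$. Then $\Gamma$ would have an infinite clique exactly when

$$\operatorname{vol}\{x\in O:W(x,\mathbf a^\Gamma)>0\}>\tfrac12\operatorname{vol}O.$$

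By Fubini's theorem this is a Borel condition on $\Gamma$, a contradiction. ∎
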